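# A Short Stability Proof for Adaptive Sliding-Mode Boundary Control of a Reaction-Diffusion Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the stability theorem of Mayr, Pisano, Koch and Reichhartinger for an uncertain reaction-diffusion equation with bounded matched disturbances and adaptive relay control at the boundary. Under their assumptions on the coefficients and their tuning rules, the closed-loop solutions are globally uniformly ultimately bounded in $L_2$ for bidirectional adaptation, and they tend to zero in $L_2$ for monodirectional adaptation. Both statements follow from one differential inequality, for a Lyapunov function that penalizes a relay gain only while it lies below the disturbance bound. Neither a gradient estimate nor any form of Barbalat's lemma is used. As a by-product, two hypotheses of the monodirectional statement are removed: the bound on the disturbance derivatives and the extra margin in the proportional gains.

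## 1 Introduction

Relay feedback rejects a matched disturbance when its gain exceeds the disturbance amplitude. If that amplitude is unknown, the gain can be adapted online [3]. The adaptation is called *monodirectional* if the gain can only grow, and *bidirectional* if a leakage term also lets it decay, as in [4].

Mayr, Pisano, Koch and Reichhartinger [1], extending [2], study both mechanisms for a reaction-diffusion process with Robin boundary actuation. Their main theorem gives ultimate boundedness in the bidirectional case and convergence to zero in the monodirectional case. The second statement is the laborious one. A first Lyapunov function shows that the squared state norm is integrable in time. Barbalat's lemma then calls for uniform continuity, and six more functionals are introduced to bound the spatial gradient and the boundary values. That step differentiates the disturbances and the boundary traces in time, and it needs larger proportional gains. No other proof of the theorem appears to have been published.

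Versions of Barbalat's lemma with weaker hypotheses exist [5, 6], but they still require a separate estimate on the increments of the signal. No such estimate is needed here.

### 1.1 Contribution and paper structure

The proof uses a function $V=V_1+V_2$, where $V_1$ is the squared state norm and $V_2$ measures how far the gains *fall short* of the disturbance bounds. The term $V_2$ is bounded a priori, which gives ultimate boundedness. Under monodirectional adaptation both $V$ and $V_2$ are nonincreasing. Their difference $V_1$ therefore converges, and the dissipation forces its limit to be zero. This observation replaces the six additional functionals and Barbalat's lemma.

The energy identity and the cancellation by a weighted quadratic gain error are taken from [1], and the latter is standard in adaptive sliding-mode control [3, 4]. Lemma 1 below is a shorter derivation of a coercivity estimate of [1], with the same constant. Exploiting the limit of a monotone gain is common in high-gain adaptive control [7], and positive parts of gain deficits occur in the estimates of [8]. The contribution is the combination of these devices into a short proof of both statements.

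Section 2 describes the plant. Section 3 contains the controller, the theorem and its proof. Section 4 gives an example that clarifies the quantifiers in the boundedness statement, and Section 5 concludes.

### 1.2 Notation

The norm of $L_2(0,1)$ is $\|\cdot\|$. The Sobolev space $H^1(0,1)$ is abbreviated to $H^1$, and $\langle\cdot,\cdot\rangle$ is the pairing with its dual $(H^1)^*$. Subscripts $x$ and $t$ denote partial derivatives. A prime or a dot denotes an ordinary derivative in space or time, respectively. The index $i$ ranges over $\{0,1\}$, with $x_0=0$ and $x_1=1$.

## 2 Problem formulation

The plant of [1] is

$$
\begin{aligned}
z_t(x,t)&=[\theta(x)z_x(x,t)]_x+\lambda(x)z(x,t),\\
-b_0z_x(0,t)+a_0z(0,t)&=u_0(t)+\psi_0(t),\\
b_1z_x(1,t)+a_1z(1,t)&=u_1(t)+\psi_1(t),
\end{aligned}\tag{1}
$$

for $x\in(0,1)$ and $t>0$, with $z(\cdot,0)=z_0\in L_2(0,1)$. The $u_i$ are the controls and the $\psi_i$ are measurable disturbances. The coefficient $\theta$ is of class $C^1$, and $\lambda$ is measurable.

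**Assumption 1.** For all $x\in[0,1]$,
$$
0<\theta_{\rm m}\le\theta(x)\le\theta_{\rm M},\qquad
\lambda_{\rm m}\le\lambda(x)\le\lambda_{\rm M}<\frac{\pi^2}{4}\theta_{\rm m}.
$$

**Assumption 2.** The boundary coefficients satisfy $a_{{\rm m},i}\le a_i\le a_{{\rm M},i}$ and $0<b_i\le b_{{\rm M},i}$.

**Assumption 3.** The disturbances satisfy $|\psi_i(t)|\le\Phi_i$ for all $t\ge0$, with constants $\Phi_i$ unknown to the controller.

For monodirectional adaptation, [1] also assumes that the $\dot\psi_i$ are bounded. That assumption is not made here.

## 3 Controller and stability analysis

Write $y_i(t)=z(x_i,t)$. The controller of [1] is

$$
u_i=-k_iy_i-M_i\operatorname{sign}(y_i),\qquad
\dot M_i=-\alpha_iM_i+\gamma_i|y_i|,\tag{2}
$$

where

$$
M_i(0)\ge0,\qquad\gamma_i>0,\qquad\alpha_i\ge0.\tag{3}
$$

With $\bar\lambda=\max\{0,\lambda_{\rm M}\}$, the proportional gains are subject to

$$
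k_0>\frac{\bar\lambda\pi^2}{\theta_{\rm m}\pi^2-4\bar\lambda}\,b_{{\rm M},0}-a_{{\rm m},0},
\qquad k_1\ge-a_{{\rm m},1}.\tag{4}
$$

This is the tuning rule of [1] for the bidirectional case $\alpha_0,\alpha_1>0$. In the monodirectional case $\alpha_0=\alpha_1=0$, the rule of [1] requires each $k_i$ to exceed its threshold in (4) by at least $\gamma_i$. Condition (4) therefore covers both cases.

### 3.1 Solutions of the closed-loop system

As in [1], the equation is understood weakly and the relay in the sense of Filippov, so that $\operatorname{sign}(0)$ may take any value in $[-1,1]$. Put $w_i=\theta(x_i)/b_i>0$. A *solution* consists of a function
$$
z\in L_{2,\rm loc}([0,\infty);H^1)\quad\text{with}\quad z_t\in L_{2,\rm loc}([0,\infty);(H^1)^*),
$$
locally absolutely continuous gains $M_i$, and measurable controls $u_i$. They satisfy the initial conditions and, for almost every $t$, the relations (2) and
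$$
\langle z_t,\varphi\rangle=\int_0^1(\lambda z\varphi-\theta z_x\varphi')\,dx+\sum_iw_i(u_i+\psi_i-a_iy_i)\varphi(x_i)
\qquad\text{for all }\varphi\in H^1.
$$
The results below hold for every solution. Well-posedness, which [1] discusses separately from its theorem, is not addressed.

A function $z$ with this regularity is continuous in time with values in $L_2(0,1)$, and $\|z\|^2$ is locally absolutely continuous with derivative $2\langle z_t,z\rangle$ [9, Ch. III, Lemma 1.2]. Take $\varphi=z(\cdot,t)$ and note that $y_i\operatorname{sign}(y_i)=|y_i|$, also during sliding. This gives the energy identity

$$
\frac12\frac{d}{dt}\|z\|^2=-Q(z)+\sum_iw_i\big(\psi_iy_i-M_i|y_i|\big),\tag{5}
$$

where
$$
Q(f)=\int_0^1\big(\theta f'^2-\lambda f^2\big)\,dx+\sum_iw_i(k_i+a_i)f(x_i)^2 .
$$
The proof in [1] also starts from (5), and nothing else about the plant is used below. Relations involving time derivatives hold almost everywhere.

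### 3.2 Main result

The only spatial estimate needed is the coercivity of $Q$.

**Lemma 1.** *Under Assumptions 1 and 2 and condition (4), the constants*
$$
h=\frac{k_0+a_{{\rm m},0}}{b_{{\rm M},0}},\qquad
\beta=\theta_{\rm m}\Big(\frac1h+\frac4{\pi^2}\Big)^{-1}-\lambda_{\rm M}
$$
*are positive, and $Q(f)\ge\beta\|f\|^2$ for all $f\in H^1$.*

**Proof.** The first condition in (4) reads $h(\theta_{\rm m}\pi^2-4\bar\lambda)>\bar\lambda\pi^2$, and the bracket is positive by Assumption 1. Hence $h>0$. Division by $h\pi^2$ gives $\theta_{\rm m}>\bar\lambda(1/h+4/\pi^2)$, so $\beta>0$.

The classical Wirtinger inequality states that $\|g\|\le\frac2\pi\|g'\|$ for $g\in H^1$ with $g(0)=0$. (For $0<\omega<\pi/2$, integration by parts gives $\|g'\|^2-\omega^2\|g\|^2=\|g'-\omega\tan(\omega(1-x))\,g\|^2\ge0$. Now let $\omega\to\pi/2$.) Applying it to $g=f-f(0)$ and using the Cauchy–Schwarz inequality in $\mathbb R^2$ yields
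$$
\|f\|^2\le\Big(|f(0)|+\frac2\pi\|f'\|\Big)^2\le\Big(\frac1h+\frac4{\pi^2}\Big)\big(hf(0)^2+\|f'\|^2\big).
$$
Since $w_0(k_0+a_0)\ge\theta_{\rm m}h$ and $k_1+a_1\ge0$, it follows that
$$
Q(f)\ge\theta_{\rm m}\big(hf(0)^2+\|f'\|^2\big)-\lambda_{\rm M}\|f\|^2\ge\beta\|f\|^2.\qquad\square
$$

The next statement contains the main theorem of [1].

**Theorem 1.** *Let Assumptions 1–3 and conditions (3) and (4) hold, and set*
$$
K=\sum_i\frac{w_i}{\gamma_i}\max\Big\{1,\frac{\alpha_i}{2\beta}\Big\}\Phi_i^2 .
$$
*Every solution of (1), (2) has the following properties.*

**(i) Bidirectional adaptation.** *If $\alpha_0,\alpha_1>0$, and indeed for any $\alpha_0,\alpha_1\ge0$,*
$$
\|z(\cdot,t)\|^2\le e^{-2\beta t}\|z_0\|^2+K\qquad\text{for all }t\ge0.\tag{6}
$$
*In particular, the solutions are globally uniformly ultimately bounded: for any $\mathcal B>\sqrt K$ and $r>0$, the condition $\|z_0\|\le r$ implies*
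$$
\|z(\cdot,t)\|\le\mathcal B\qquad\text{for all }t\ge T=\max\Big\{0,\frac1{2\beta}\ln\frac{r^2}{\mathcal B^2-K}\Big\}.
$$

**(ii) Monodirectional adaptation.** *If $\alpha_0=\alpha_1=0$, then $\lim_{t\to\infty}\|z(\cdot,t)\|=0$, whatever the initial state $z_0\in L_2(0,1)$.*

**Proof.** By (2), $e^{\alpha_it}M_i(t)$ is nondecreasing, so $M_i\ge0$ by (3). Hence the gain deficits
$$
d_i(t)=\max\{\Phi_i-M_i(t),\,0\}
$$
lie in $[0,\Phi_i]$. Define
$$
V=V_1+V_2,\qquad V_1=\|z\|^2,\qquad V_2=\sum_i\frac{w_i}{\gamma_i}d_i^2 .
$$
Assumption 3 gives $\psi_iy_i-M_i|y_i|\le d_i|y_i|$. Thus, by (5) and Lemma 1,
$$
\dot V_1\le-2\beta V_1+2\sum_iw_id_i|y_i| .
$$
The map $s\mapsto\max\{s,0\}^2$ is of class $C^1$, so $d_i^2$ is locally absolutely continuous with derivative $-2d_i\dot M_i$. By (2),
$$
\dot V_2=-2\sum_iw_id_i|y_i|+2\sum_i\frac{w_i}{\gamma_i}\alpha_id_iM_i .
$$
Adding the last two relations gives

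$$
\dot V\le-2\beta V_1+2\sum_i\frac{w_i}{\gamma_i}\alpha_id_iM_i.\tag{7}
$$

*(i) Bidirectional adaptation.* Either $d_i=0$ or $d_i+M_i=\Phi_i$, and in both cases $d_i^2+2d_iM_i\le\Phi_i^2$. Since $d_iM_i\ge0$, inequality (7) implies
$$
\dot V+2\beta V\le2\beta\sum_i\frac{w_i}{\gamma_i}\Big(d_i^2+\frac{\alpha_i}{2\beta}\,2d_iM_i\Big)\le2\beta K .
$$
Therefore $V(t)\le K+e^{-2\beta t}\big(V(0)-K\big)$. This proves (6), because $V_1\le V$ and $V_2(0)\le K$.

*(ii) Monodirectional adaptation.* Now (7) reads $\dot V\le-2\beta V_1$, so $V$ is nonincreasing. The gains $M_i$ are nondecreasing, so $V_2$ is nonincreasing too. Both functions are nonnegative and hence converge. Consequently $V_1=V-V_2$ has a limit $\ell\ge0$. If $\ell>0$, then $\dot V\le-\beta\ell$ for almost all large $t$, which contradicts $V\ge0$. Hence $\ell=0$. $\square$

**Remark 1.** Nothing is lost in the constants. The number $\beta$ equals $\beta_{\min}$ of [1]. The ultimate bound found there is $\sqrt{2\eta/(\rho-\varepsilon)}$, where
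$$
0<\varepsilon<\rho=\min\{2\beta,\alpha_0,\alpha_1\},\qquad 2\eta\ge\sum_i\frac{w_i}{\gamma_i}\alpha_i\Phi_i^2 .
$$
Since $\alpha_i/\rho\ge\max\{1,\alpha_i/(2\beta)\}$, one has $K\le2\eta/\rho$.

**Remark 2.** The limit in (ii) is the property called global asymptotic stability in the theorem of [1]. Its proof above needs no upper bound on the gains, but the bounds obtained along the way in [1] are easily recovered. The derivation of (7) remains valid with $d_i=\Phi_i-M_i$, in which case $V$ is twice the first Lyapunov function of [1]. Then $2d_iM_i\le\Phi_i^2-d_i^2$, and so
$$
\dot V\le-\rho V+\sum_i\frac{w_i}{\gamma_i}\alpha_i\Phi_i^2 .
$$
The gains are thus bounded if both $\alpha_i$ are positive or both vanish. In the latter case $\dot V\le0$, so the point $(z,M_0,M_1)=(0,\Phi_0,\Phi_1)$ is Lyapunov stable.

## 4 An explicit example

In Theorem 1(i), the bound $\mathcal B$ is independent of $z_0$, whereas the time $T$ depends on a bound for $\|z_0\|$. This is the notion of [10, Definition 4.6], which [1] invokes and proves. The displayed statement in [1] could also be read as asserting a single $T$ for all $z_0$. The following example shows that this reading is false.

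Take $\theta=1$, $\lambda=0$, $a_i=0$, $b_i=1$ and $\psi_i=0$, with
$$
k_i=\frac\pi4,\qquad\alpha_i=\frac{17\pi^2}{8},\qquad\gamma_i=\frac{15\pi^3}{32},\qquad M_i(0)=0 .
$$
All hypotheses of Theorem 1 hold. Let $p=e^{-\pi^2t/4}$ and $q=e^{-4\pi^2t}$, and for $c>0$ set
$$
z=c\Big[p\Big(\cos\frac{\pi x}2+\sin\frac{\pi x}2\Big)+q\cos2\pi x\Big],\qquad M_i=\frac{c\pi}4(p-q).
$$
Then $z_t=z_{xx}$ and $y_i=c(p+q)>0$. Moreover,
$$
-z_x(0,t)=z_x(1,t)=-\frac{c\pi}{2}p=-k_iy_i-M_i,\qquad\dot M_i+\alpha_iM_i=\gamma_iy_i,
$$
so this is a closed-loop solution. It satisfies
$$
\|z(\cdot,T)\|\ge\int_0^1z(x,T)\,dx=\frac{4c}{\pi}e^{-\pi^2T/4},
$$
which is unbounded in $c$ for every fixed $T$.

## 5 Conclusions

Both parts of the stability theorem of [1] follow from inequality (7). Boundedness of the gain deficits gives the bidirectional result, and their monotonicity gives the monodirectional one. Under Assumptions 1–3, the tuning rules (3) and (4) suffice for both adaptation laws, and the disturbances may be discontinuous.

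## References

[1] P. Mayr, A. Pisano, S. Koch, and M. Reichhartinger, "Robust adaptive boundary control of a thermal process with thermoelectric actuators: Theory and experimental validation," arXiv:2510.09169, 2025.

[2] P. Mayr, Y. Orlov, A. Pisano, S. Koch, and M. Reichhartinger, "Adaptive sliding mode boundary control of a perturbed diffusion process," *Int. J. Robust Nonlinear Control*, vol. 34, no. 15, pp. 10055–10067, 2024.

[3] F. Plestan, Y. Shtessel, V. Brégeault, and A. Poznyak, "New methodologies for adaptive sliding mode control," *Int. J. Control*, vol. 83, no. 9, pp. 1907–1919, 2010.

[4] S. Roy, S. Baldi, and L. M. Fridman, "On adaptive sliding mode control without a priori bounded uncertainty," *Automatica*, vol. 111, 108650, 2020.

[5] A. R. Teel, "Asymptotic convergence from $\mathcal L_p$ stability," *IEEE Trans. Automat. Control*, vol. 44, no. 11, pp. 2169–2170, 1999.

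[6] I. Karafyllis and A. Chaillet, "Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barbălat's lemma," arXiv:2012.07607, 2020.

[7] H. Logemann and S. Townley, "Adaptive control of infinite-dimensional systems without parameter estimation: An overview," *IMA J. Math. Control Inform.*, vol. 14, pp. 175–206, 1997.

[8] I. Karafyllis and M. Krstic, *Robust Adaptive Control: Deadzone-Adapted Disturbance Suppression*. SIAM, 2025.

[9] R. Temam, *Navier–Stokes Equations: Theory and Numerical Analysis*. North-Holland, 1977.

[10] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
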